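\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F_2}
\newcommand{\one}{\mathbf 1}
\newcommand{\Corr}{\mathrm{Corr}_{\leq D}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}

\title{Gaussian elimination beats the low-degree threshold\\ for clustering in small dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-degree lower bounds indicate that clustering a mixture of $K=d^m$ isotropic distributions in $\mathbb R^d$, at a polylogarithmic separation, takes about $K^2$ observations when the centers form a dual BCH code and about $K^3$ when they are independent. We show that such bounds can overestimate the sample size needed in polynomial time by an arbitrary power. We draw the centers from a binary linear code and flip a constant fraction of their entries. Under Gaussian or Bernoulli noise, polynomials of degree $d^{c}$ then fail in the same range of parameters as for independent centers, hence up to $n=K^{3-\epsilon}$. Yet thresholding empirical moments and solving a linear system over $\F$ clusters almost all the data. This takes $K^2d^3$ observations for a uniformly random code, and $d^3$ observations, whatever $m$, for a code with sparse parity checks. The instances are permutation invariant, and rotation invariant in one variant. The procedure tolerates additional noise, random outliers and adversarial perturbations of the means. Our proof compares low-degree estimation with an erasure model, in which polynomials can only exploit short sums of observed parity checks.
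\end{abstract}

\section{Introduction}

Most of the evidence that clustering is computationally hard consists of lower bounds against low-degree polynomials. This paper examines how reliable that evidence is when there are many more groups than dimensions.

\subsection{Clustering with many groups}

\paragraph{Isotropic mixtures.} We observe $n$ independent vectors $Y_i\in\mathbb R^d$. The mean of $Y_i$ is one of $K$ unknown centers, selected by a hidden label $k^*(i)$. Given the label, the coordinates are independent, and are either Gaussian with unit variance or $\{-1,1\}$-valued. If the centers are at mutual distance of order $\Delta$, exhaustive search clusters a balanced Gaussian mixture once $\Delta^2\gtrsim\log K\vee\sqrt{dK\log(K)/n}$~\cite{EGV24}. At a polylogarithmic separation, $dK$ observations are therefore enough.

\paragraph{Low-degree polynomials.} Let $x$ indicate that the first two observations share a group. In the framework of Schramm and Wein~\cite{SW22}, one studies
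\[
\Corr:=\sup\big\{\E[xf(Y)]:\ \deg f\leq D,\ \E[f(Y)^2]\leq1\big\}\enspace .
\]
Constants achieve the order $1/K$, and a correct clustering achieves $1/\sqrt K$. A bound $\Corr\lesssim1/K$ with $D$ polylogarithmic is commonly read as evidence that no polynomial-time procedure can cluster~\cite{Wein25}.

\subsection{Low-degree lower bounds and their known exceptions}

\paragraph{Lower bounds for $K=d^m$.} At a polylogarithmic separation, and up to polylogarithmic factors, Even, Giraud and Verzelen~\cite{EGV25} proved that low-degree polynomials need $dK^2$ observations. Carpentier and Verzelen~\cite{CV26a} raised this to $K^2d^{3/2}$. Their centers are the words of a dual BCH code, with randomly permuted and sign-flipped coordinates. They then treated independent Gaussian centers~\cite{CV26b}, for which low-degree polynomials fail below
\begin{equation}\label{eq:ld}
\Delta^2_{\mathrm{LD}}:=\sqrt d\,\Big[1\wedge\Big(\frac{K^2}{n}\Big)^{1/\lceil 2m\rceil}\Big]\enspace ,
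\end{equation}
and succeed slightly above it when $2m$ is not an integer. This gives the requirement $n\gtrsim K^3$. For large $m$, it is the strongest bound known.

\paragraph{Exceptions.} Algebraic algorithms sometimes outperform low-degree polynomials. Gaussian elimination solves systems of noiseless parities, and lattice reduction clusters mixtures that have an almost noiseless direction~\cite{ZSWB22,DK22}. These methods are regarded as brittle, because a little noise defeats them; see the discussion in~\cite{Wein23}. Noise-tolerant counterexamples are known for specially designed testing problems~\cite{HW21,BHJK25,Mao26}, and low-degree estimation is known to be suboptimal for broadcasting on trees~\cite{KM22}. None of these examples is an isotropic mixture. In such a mixture the noise on each entry is polynomially larger than the signal, and no equation holds exactly in the data. Two questions follow.
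\begin{itemize}
\item \emph{Can a polynomial-time procedure cluster a symmetric, noisy, isotropic mixture below its low-degree threshold?}
\item \emph{If so, how much of the predicted hard phase, from $n=dK$ to $n=K^3$, can be easy?}
\end{itemize}

\subsection{Our contribution}

The answer to the first question is yes, and the whole of the predicted hard phase can be easy.

We start from the construction of~\cite{CV26a} and change the code. In the \emph{exact model}, the centers are all the words of a linear code, with random signs on the coordinates. In the \emph{perturbed model}, they are $K$ independent words of a code of size $K^2$, and each of their entries is flipped with constant probability. That model also contains a small proportion $\delta$ of unstructured centers and of outliers. We use two codes: a uniformly random one, and one whose parity checks are generated by triples of coordinates. For $K\asymp d^m$ and $\Delta^2=\log^2d$, our results read as follows.

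\begin{center}
\begin{tabular}{l|c|c|c}
 & degree $d^c$ fails & \multicolumn{2}{c}{polynomial time succeeds}\\
 & (both codes) & uniform code & sparse code\\ \hline
Perturbed model & $n\leq K^{3-\epsilon}$ & $n\geq K^2d^3$ & $n\geq d^3$\\
Exact model & $n\leq K^{2-\epsilon}$ & $n\geq Kd^3$ & $n\geq d^3$
\end{tabular}
\end{center}

Our main result, Theorem~\ref{thm:main}, says more. In the perturbed model, low-degree polynomials fail below the threshold~\eqref{eq:ld} for every $n$. With the sparse code and $n\geq K\geq d^4$, however, clustering takes polynomial time as soon as $\Delta^2\gtrsim\log n$. The low-degree criterion thus certifies the same hard phase as for Gaussian centers, on an instance that has no such phase. Since the bound holds at degree $d^c$, it would usually be read as predicting a running time $\exp(d^{\Omega(1)})$.

The mechanism is simple. A parity check of the code is shared by all the observations. Averaging over them removes the noise and leaves an exact equation, to which Gaussian elimination applies. Most of the work lies in the lower bounds. They must hold when the short checks are known with certainty, so that the usual polynomial bases are far from orthogonal. We introduce an exact comparison with erasure models, which reduces the problem to a first-moment count of short sums of checks.

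We do not give a faster algorithm for BCH or Gaussian centers, and the theorems of~\cite{EGV25,CV26a,CV26b} are unaffected. What fails is the inference from such a theorem to computational hardness.

\subsection{Other related works}

\paragraph{Proof techniques.} We bound correlations through test functions of the latent variables, as in~\cite{SW22,SW25}. The idea that the other components of a mixture act as noise, together with a triangular inversion, comes from Wein~\cite{Wein23}. The use of centers for low-order moments and of sampling noise for high-order ones comes from~\cite{CV26b}. Our erasure comparison is a low-degree analogue of information percolation~\cite{AB20,PW20}; see~\cite{Kun25} for other low-degree comparisons between channels. The role of short derivations goes back to Grigoriev~\cite{Gri01}.

\paragraph{Codes.} Recognizing a code from its short checks is a classical idea~\cite{Val01}. Our proof that short checks generate all checks uses the Fourier argument behind the local testability of sparse random codes~\cite{KS07,KS13}.

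\subsection{Organization of the manuscript}

Section~\ref{sec:model} contains the models and the results. Section~\ref{sec:codes} defines the codes, and Section~\ref{sec:discussion} discusses the scope of the results. The lower bounds are proved in Sections~\ref{sec:organization} and~\ref{sec:moments}. The analysis of the procedure and of the codes is in the appendix.

\subsection{Notation}

We set $[d]=\{1,\ldots,d\}$. The subsets of $[d]$ form a vector space over $\F$ under the symmetric difference $\oplus$, and $\oplus\cA$ is the sum of the members of a family $\cA$. For $y\in\mathbb R^d$, we write $y^S=\prod_{j\in S}y_j$. The entrywise product is $\odot$. Asymptotic statements refer to $d\to\infty$, and ``with high probability'' means with probability tending to one. Running times count arithmetic operations.

\section{Model and main results}\label{sec:model}

Let $Q=2^r$. A \emph{code} is a sequence $g=(g_1,\ldots,g_d)$ of vectors of $\F^r$. Its \emph{words} are $c_s=((-1)^{\langle s,g_j\rangle})_{j\leq d}$, for $s\in\F^r$. A set $S\subset[d]$ is a \emph{check} if $g_S:=\sum_{j\in S}g_j=0$. The checks form a subspace $C^\perp$.

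Given a possibly random code, draw $a$ uniformly in $\{-1,1\}^d$. We define a signal $X\in\{-1,1\}^{n\times d}$ in two ways. All the draws are independent.

\paragraph{Exact model.} Here $Q=K$, the vectors $s_1,\ldots,s_K$ enumerate $\F^r$, and $\mu_k=a\odot c_{s_k}$. The labels $k^*(i)$ are uniform on $[K]$, and $X_i=\mu_{k^*(i)}$. By convention, $\rho=1$, $\delta=0$ and $K_1=K$.

\paragraph{Perturbed model.} Here $Q\geq K^2$, $\rho\in[0,1]$, $\delta\in(0,1/4]$ and $K_1=K-\lceil\delta K\rceil$.
\begin{itemize}
\item For $k\leq K_1$, we set $\mu_k=a\odot c_{s_k}\odot\xi_k$, where $s_k$ is uniform on $\F^r$ and the entries of $\xi_k$ are independent signs with mean $\rho$.
\item For $K_1<k\leq K$, the center $\mu_k$ is uniform on $\{-1,1\}^d$. We call it \emph{unstructured}.
\item With probability $1-\delta$, the label $k^*(i)$ is uniform on $[K]$ and $X_i=\mu_{k^*(i)}$. Otherwise $k^*(i)=0$ and $X_i$ is a fresh uniform vector. Such an \emph{outlier} is a group on its own.
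\end{itemize}

\paragraph{Observations.} Let $\eta=\Delta/\sqrt d\leq1/2$. Given $X$, the entries $Y_{ij}$ are independent with mean $\eta X_{ij}$. They are either all Gaussian with unit variance or all $\{-1,1\}$-valued, and the three theorems below cover both cases. Resampling a fraction of the entries, or applying an Ornstein--Uhlenbeck step in the Gaussian case, only multiplies $\Delta$ by a constant. The target is $x=\one\{k^*(1)=k^*(2)\neq0\}$.

\medskip

We need two properties of the code. The lower bounds involve a number $\Xi_D(g)\geq1$, defined in Section~\ref{sec:codes}. For the procedure, we say that $g$ has \emph{order} $w$ if the checks of size at most $w$ span $C^\perp$ and $|\langle c_s,c_{s'}\rangle|\leq d/20$ for all $s\neq s'$.

\begin{lemma}\label{lem:codes}
\begin{itemize}
\item[(i)] \emph{(Uniform code.)} Let the $g_j$ be independent and uniform. Then $\E[\Xi_D(g)]\leq6$ for every $D$. If $w\geq3$ is fixed and $Q=o(d^{w-2})$, then $g$ has order $w$ with high probability.
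\item[(ii)] \emph{(Sparse code.)} Fix $m'>0$. If $Q\leq d^{m'}$, $D\leq d^{1/10}$ and $d$ is large enough, there is a code of order $3$ with $\Xi_D(g)\leq6$.
\end{itemize}
\end{lemma}

We apply a uniformly random permutation to the coordinates of the sparse code, which preserves both properties. With either code, the law of $Y$ is then invariant under permutations of the rows, and under permutations and sign changes of the columns.

For a positive integer $D$, put $\tau:=(3D)^{-13}d^{-1/2}$.

\begin{theorem}\label{thm:main}
In the perturbed model, assume that $\E[\Xi_D(g)]\leq6$ and that, for some integer $q\geq1$,
\begin{equation}\tag{$\mathcal H$}\label{eq:H}
\tau^{1-q}\leq\frac{\delta K}2\qquad\text{and}\qquad\Delta^2\leq\frac{\sqrt d}{2(3D)^{13}}\Big[1\wedge\Big(\frac{\delta K^2}{n}\Big)^{1/q}\Big]\enspace .
\end{equation}
Then $\Corr\leq5/(\delta K)$.
\end{theorem}

For $K\asymp d^m$, we may take $q=\lceil2m\rceil$ as long as $D$ and $1/\delta$ are at most a small power of $d$. This gives the threshold~\eqref{eq:ld}. The smallest mean squared error of a polynomial is $\E[x^2]-\Corr^2$, so polynomials explain only a fraction $O(\delta^{-2}K^{-1})$ of the variance of $x$.

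\begin{theorem}\label{thm:exact}
In the exact model, assume that $\E[\Xi_D(g)]\leq6$ and that, for some integer $q\geq1$,
\[
\tau^{1-q}\leq K\qquad\text{and}\qquad\Delta^2\leq\frac{\sqrt d}{2(3D)^{13}}\Big[1\wedge\Big(\frac{K}{n}\Big)^{1/q}\Big]\enspace .
\]
Then $\Corr\leq4/K$.
\end{theorem}

Both bounds remain true if the polynomial may depend on $g$. The following procedure does not know $g$.

\begin{enumerate}
\item For $1\leq|S|\leq w$, compute $\hat T_S=\frac1n\sum_iY_i^S$. Keep $S$ if $|\hat T_S|\geq(\rho\eta)^{|S|}/4$.
\item By Gaussian elimination over $\F$, find all $b\in\{-1,1\}^d$ such that $b^S=\mathrm{sign}(\hat T_S)$ for every kept $S$. Stop unless there are exactly $Q$ solutions.
\item Assign $i$ to a solution $b$ maximizing $\langle b,Y_i\rangle$, provided that the maximum is at least $\rho\eta d/2$. Otherwise leave $i$ alone. Observations assigned to the same $b$ form a group.
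\end{enumerate}
Its running time is $O(nd^w+d^{w+2}+nQd)$.

\begin{theorem}\label{thm:algo}
Fix $w\geq3$ and $\rho>0$. In either model, assume that $K\geq d$, that $g$ has order $w$ with high probability, and that
\[
\rho^2\Delta^2\geq100\log(nQ)\enspace ,\qquad n\geq(\log d)^{w+2}\Big(\frac d{\Delta^2}\Big)^{w}\enspace .
\]
With high probability, every $i$ with $1\leq k^*(i)\leq K_1$ is assigned to $a\odot c_{s_{k^*(i)}}$, and every other $i$ is left alone. The partition is thus recovered exactly in the exact model. In the perturbed model, all but a proportion $\delta+o(1)$ of the observations have their group recovered exactly.

This remains true if an adversary changes each $X_{ij}$ by at most $\rho^w/(40w)$ before $Y$ is drawn.
\end{theorem}

\begin{corollary}
Fix $m\geq1$, $\epsilon>0$ and $\rho>0$. Let $K\in[d^m,2d^m)$ be a power of two, let $\Delta^2=\log^2d$, and let $n$ be at most polynomial in $d$. In the perturbed model, take $Q=K^2$ and $1/\log d\leq\delta\leq1/4$. Then the table of the introduction holds for some $c=c(m,\epsilon)>0$.
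\end{corollary}

\begin{proof}
Take $q=\lceil2m\rceil$, so that $(q-1)/2<m\leq q/2$. The assumptions of Theorems~\ref{thm:main} and~\ref{thm:exact} then hold with $D=\lfloor d^c\rfloor$ and $c$ small. In Theorem~\ref{thm:algo}, take $w=3$ for the sparse code. For the uniform code, take $w=\lfloor2m\rfloor+3$ in the perturbed model and $w=\lfloor m\rfloor+3$ in the exact model.
\end{proof}

The phenomenon does not rely on a distinguished basis of $\mathbb R^d$.

\begin{proposition}\label{prop:rotation}
Consider the perturbed model with the uniform code and Gaussian noise. Suppose that we observe $OY_1,\ldots,OY_n$ for an unknown, independent, Haar-distributed orthogonal matrix $O$. Theorem~\ref{thm:main} still holds. If the assumptions of Theorem~\ref{thm:algo} hold and $n\wedge K\geq d^{20}$, a polynomial-time procedure still recovers, with high probability, the groups of all but a proportion $\delta+o(1)$ of the observations.
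\end{proposition}

\section{Definition and properties of the codes}\label{sec:codes}

\subsection{Definition}

The uniform code needs no further description. The sparse code is obtained by splitting long checks into triples. Let $\ell\geq3m'+7$ be a fixed odd integer. Put $n_{\rm ch}=\lfloor(d-d^{0.9})/(\ell-3)\rfloor$ and $d_1=d-(\ell-3)n_{\rm ch}$, so that $d_1=d^{0.9}+O(1)$.

Draw $g_j$ independently and uniformly for $j\in J:=[d_1]$. Given these vectors, build $n_{\rm ch}$ independent \emph{chains}. For each one, draw $(j_1,\ldots,j_\ell)$ uniformly among the tuples of $J^\ell$ with $g_{j_1}+\cdots+g_{j_\ell}=0$. The chain owns $\ell-3$ new coordinates $y_2,\ldots,y_{\ell-2}$, and we set $g_{y_i}=g_{j_1}+\cdots+g_{j_i}$. Identifying a coordinate with a singleton, the chain has $\ell-2$ checks of size at most three, called its \emph{links}:
\[
j_1\oplus j_2\oplus y_2\ ,\qquad y_{i-1}\oplus j_i\oplus y_i\quad(3\leq i\leq\ell-2)\ ,\qquad y_{\ell-2}\oplus j_{\ell-1}\oplus j_\ell\enspace .
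\]
Their sum is the check $j_1\oplus\cdots\oplus j_\ell$, denoted by $H_e$ for the chain $e$. We show in Appendix~\ref{sec:proof:codes} that this code satisfies Lemma~\ref{lem:codes}(ii) with positive probability.

\subsection{Properties}

A collection $\cF$ of pairs $(W,\cB)$ is a \emph{cover} if the following holds. For every family $\cA$ of distinct nonempty checks whose sizes add up to at most $D$, there is a subfamily $\cB\subset\cA$ with $(\oplus\cA,\cB)\in\cF$. Put $\sigma:=(4D\sqrt d)^{-1}$ and
\begin{equation}\label{eq:Xi}
\omega_W:=\sum_{\cB:\,(W,\cB)\in\cF}\ \prod_{W'\in\cB}Q\sigma^{|W'|}\enspace ,\qquad\Xi_D(g):=\min_{\cF}\sum_{W\subset[d]}\sigma^{|W|}\omega_W\enspace .
\end{equation}
In the lower bounds, $\cF$ is an optimal cover. Taking $\cA$ empty shows that $\omega_\emptyset\geq1$.

\paragraph{Intuition.} Suppose that each check $W'$ is revealed independently with probability at most $Q\sigma^{|W'|}$. Then $\omega_W$ bounds the probability that $W$ is a short sum of revealed checks. A uniform code has about $d^w/Q$ checks of size $w$. Roughly $d$ of them should suffice to span $C^\perp$, whereas roughly $d^{w/2}$ are needed before short sums produce many new checks. Gaussian elimination needs only the first property, and polynomials need the second.

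\medskip

The following count is used repeatedly.

\begin{lemma}\label{lem:count}
If $b\geq1$ and $0\leq b\theta\sqrt d\leq1$, then for all $U\subset[d]$,
\[
\sum_{S_1\oplus\cdots\oplus S_b=U}\theta^{|S_1|+\cdots+|S_b|}\leq2(b\theta)^{|U|}\enspace .
\]
\end{lemma}

\begin{proof}
The sum factorizes over the coordinates. A coordinate of $U$ contributes $\sum_{i\text{ odd}}\binom bi\theta^i\leq\sinh(b\theta)$, and any other contributes at most $\cosh(b\theta)$. The product is at most $\tanh(b\theta)^{|U|}\cosh(b\theta)^d\leq(b\theta)^{|U|}e^{1/2}$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Noise does not rule out algebra.} The usual defence against Gaussian elimination is to corrupt each equation independently. A mixture repeats the same equation in every observation, and in the perturbed model also in every structured center. Noise on the data, and even on the centers, then leaves the equations recoverable.

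\paragraph{Detection and recovery.} Our examples concern estimation, and are not counterexamples to conjectures on testing against pure noise, since the checks are visible in low-order moments. They show that a gap between detection and recovery established with $\Corr$ may be spurious. The $K^3$ bound of~\cite{CV26b} lies in such a gap, because the empirical mean already detects Gaussian centers when $n\gg K\sqrt d$.

\paragraph{Statistical queries.} Steps~1 and~2 access the data only through averages, so the classifier is learned by statistical queries. The near-equivalence between such algorithms and low-degree polynomials, proved for testing in~\cite{BBHLS21}, therefore does not extend to clustering as measured by $\Corr$.

\paragraph{What remains open.} The dual BCH code has no nonempty check of size at most $2m$, and Gaussian centers have no checks at all. Both instances may well be hard. Supporting this requires an argument that distinguishes them from our mixtures, for instance a reduction. We also do not know whether Theorem~\ref{thm:main} holds with $\delta=0$.

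\section{Proof organization for Theorems~\ref{thm:main} and~\ref{thm:exact}}\label{sec:organization}

We work conditionally on $g$, and bound the squared conditional correlation by a multiple of $\Xi_D(g)$. By the Cauchy--Schwarz inequality, $\Corr^2$ is at most the expectation of that bound.

\subsection{Changing the noise}

\begin{lemma}\label{lem:channel}
There is $0<p\leq2\eta^2$ with the following property. Let $\tilde Y$ have independent entries given $X$, with means $X_{ij}$ and second moments $1/p$. For every polynomial $f$ of degree at most $D$, there is a multilinear $\tilde f$ of degree at most $D$ such that
\[
\E[\tilde f(\tilde Y)\,|\,X]=\E[f(Y)\,|\,X]\qquad\text{and}\qquad\E[\tilde f(\tilde Y)^2\,|\,X]\leq\E[f(Y)^2\,|\,X]\enspace .
\]
\end{lemma}

\begin{proof}
Let $\tilde f$ be the multilinear polynomial that agrees with $\E[f(Y)|X]$ on $\{-1,1\}^{n\times d}$. Its degree is at most $D$. Expanding it around $X$ gives the first identity, and
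\begin{equation}\label{eq:taylor}
\E[\tilde f(\tilde Y)^2\,|\,X]=\sum_{\alpha\subset[n]\times[d]}(1/p-1)^{|\alpha|}\big(\partial^\alpha\tilde f(X)\big)^2\enspace .
\end{equation}
In the Bernoulli case, take $p=\eta^2$. Then $f(Y)=\tilde f(Y/\eta)$, and~\eqref{eq:taylor} applies to $Y/\eta$ as well.

In the Gaussian case, let $\varphi$ be the standard normal density and
\[
\zeta_{ij}=\frac{\varphi(Y_{ij}-\eta)-\varphi(Y_{ij}+\eta)}{2\varphi(Y_{ij}-\eta X_{ij})}\enspace .
\]
Given $X$, these variables are independent and centered, with variance $\nu=(e^{4\eta^2}-1)/4\leq2\eta^2$. Moreover, $\E[f\prod_{(i,j)\in\alpha}\zeta_{ij}\,|\,X]=\partial^\alpha\tilde f(X)$. By Bessel's inequality, $\E[f^2|X]$ is at least~\eqref{eq:taylor} with $p=\nu/(1+\nu)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Let the sets $R_i\subset[d]$ contain each coordinate independently with probability $p$. By Lemma~\ref{lem:channel}, we may replace $Y$ by the erased signal $\tilde Y_{ij}=\one\{j\in R_i\}X_{ij}/p$. Condition also on the $R_i$. The remaining variables, $a$ and $v_i:=s_{k^*(i)}$, are uniform on the group $\{-1,1\}^d\times(\F^r)^n$. We have
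\[
\prod_iX_i^{S_i}=a^{\oplus_iS_i}\prod_i(-1)^{\langle v_i,g_{S_i}\rangle}\qquad\text{and}\qquad x=\frac1K\sum_{v\in\F^r}(-1)^{\langle v_1+v_2,v\rangle}\enspace .
\]
Distinct characters are orthonormal. The squared conditional correlation is therefore at most $\mathcal N/K^2$, where $\mathcal N$ counts the $v$ whose character equals some monomial with $S_i\subset R_i$ and $\sum_i|S_i|\leq D$.

For such a monomial, $v=g_{S_1}$, and $S_3,\ldots,S_n$ are checks with sum $S_1\oplus S_2$. Let $\cA$ consist of the nonempty sets that appear an odd number of times among them. The cover gives a pair $(S_1\oplus S_2,\cB)\in\cF$ such that the members of $\cB$ are contained in distinct sets $R_i$, $i\geq3$.

For a given $\cB$, a union bound over the rows of its members of size at least $q$ bounds the probability of this event by
\[
\prod_{W\in\cB:\,|W|\geq q}np^{|W|}\leq\prod_{W\in\cB}K\tau^{|W|}\enspace ,
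\]
where we used both assumptions. Since $Q=K$ and $2p\leq2\tau\leq\sigma$, Lemma~\ref{lem:count} yields
\[
\E[\mathcal N\,|\,g]\leq\sum_{S_1,S_2}p^{|S_1|+|S_2|}\omega_{S_1\oplus S_2}\leq2\sum_W(2p)^{|W|}\omega_W\leq2\,\Xi_D(g)\enspace .
\]
Hence $\Corr^2\leq12/K^2$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:channel}, we may assume that $Y$ is $\{-1,1\}$-valued with conditional mean $\sqrt pX$, and that $f$ is multilinear. Outliers are then uniform vectors. Condition~\eqref{eq:H} gives $p\leq\tau$ and
\begin{equation}\label{eq:costs}
\frac2{\delta K}\leq\tau^{|S|}\quad\text{if }1\leq|S|<q\enspace ,\qquad\qquad\frac{np^{|S|}}{\delta K^2}\leq\tau^{|S|}\quad\text{if }|S|\geq q\enspace .
\end{equation}

Averaging $f$ over sign changes of the columns preserves $\E[xf]$ and does not increase $\E[f^2]$. We may thus assume that every monomial $\prod_iY_i^{S_i}$ of $f$ has $\oplus_iS_i=\emptyset$. The law of $(x,f(Y))$ then no longer depends on $a$, and we set $a=(1,\ldots,1)$ from now on. Write $V_S=\sum_{k\leq K}\mu_k^S$ and $\tau_2=\sigma/3$. The main step is the following bound.

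\begin{proposition}\label{prop:key}
Let $U\subset[d]$. Let $h$ be a linear combination of monomials $\prod_{i\geq3}Y_i^{S_i}$ with $\sum_i|S_i|\leq D$ and $\oplus_iS_i=U$. Then
\[
\E[V_Uh]^2\leq2K^2\,\E[h^2]\sum_W\tau_2^{|U\oplus W|}\omega_W\enspace .
\]
\end{proposition}

Decompose $f=\sum_{A,B}Y_1^AY_2^Bf_{A,B}(Y_3,\ldots,Y_n)$. Restricting to the event that the first two observations are outliers gives $\E[f^2]\geq\delta^2\sum_{A,B}\E[f_{A,B}^2]$. Besides,
\[
\E[xf]=\frac{(1-\delta)^2}{K^2}\sum_{A,B}p^{(|A|+|B|)/2}\,\E[V_{A\oplus B}f_{A,B}]\enspace .
\]
Proposition~\ref{prop:key} applies to $f_{A,B}$ with $U=A\oplus B$. By the Cauchy--Schwarz inequality, the bound $p\leq\tau_2$, and Lemma~\ref{lem:count} with $b=3$,
\[
\E[xf]^2\leq\frac{2\E[f^2]}{\delta^2K^2}\sum_W\omega_W\sum_{A,B}\tau_2^{|A|+|B|+|A\oplus B\oplus W|}\leq\frac{4\,\Xi_D(g)}{\delta^2K^2}\,\E[f^2]\enspace .
\]
Hence $\Corr^2\leq24/(\delta K)^2$.\qed

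\section{Correlation with the moments of the centers}\label{sec:moments}

We prove Proposition~\ref{prop:key}. The case $U=\emptyset$ follows from $V_\emptyset=K$ and $\omega_\emptyset\geq1$, so we assume $U\neq\emptyset$. We first show that the outliers and the unstructured centers blur each $V_S$. We then carry out the erasure argument on generating functions.

\subsection{Power series}

We use formal power series in which each variable carries a \emph{charge}, which is a subset of $[d]$. The charge of a monomial is the sum, for $\oplus$, of the charges of its factors. Its \emph{size} is the sum of their cardinalities. A series is \emph{pure} of charge $W$ if all its monomials have charge $W$; they then have size at least $|W|$. For $\kappa=\sum_\beta\kappa_\beta y^\beta$, we set
\[
\|\kappa\|_\theta^2:=\sum_{\beta:\ \mathrm{size}(\beta)\leq D}\beta!\,\theta^{\mathrm{size}(\beta)}\kappa_\beta^2\enspace .
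\]
The basic variables are $t=(t_S)_{\emptyset\neq S\subset[d]}$, where $t_S$ has charge $S$. We write $\partial_S$ for $\partial/\partial t_S$.

An \emph{$M$-substitution} is a family $y=(y_i)$ of pure series in $t$ without constant term, with at most two series of each charge, whose partial derivatives of order $b\leq D$ at $0$ are at most $M^b$ in absolute value.

\begin{lemma}\label{lem:subst}
If $y$ is an $M$-substitution, $M\geq1$ and $8D^2M^2\theta\leq\theta'\leq d^{-1/2}$, then $\|\kappa\circ y\|_\theta\leq\|\kappa\|_{\theta'}$ for every $\kappa$.
\end{lemma}

\begin{proof}
In terms of derivatives,
\[
\|\kappa\circ y\|_\theta^2=\sum_b\frac1{b!}\sum_{S_1,\ldots,S_b}\theta^{\sum_l|S_l|}\big(\partial_{S_1}\cdots\partial_{S_b}(\kappa\circ y)(0)\big)^2\enspace ,
\]
where the $S_l$ are nonempty and $\sum_l|S_l|\leq D$. By Fa\`a di Bruno's formula, the derivative is a sum over the partitions of $[b]$ and the choices of one series $y_i$ per block. The charge of that series must be the sum of the $S_l$ in the block, so there are at most $(2D)^b$ terms. Apply the Cauchy--Schwarz inequality to these terms, and then sum block by block. This gives
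\[
\|\kappa\circ y\|_\theta^2\leq\sum_k\frac1{k!}\sum_{i_1,\ldots,i_k}\big(\partial_{i_1}\cdots\partial_{i_k}\kappa(0)\big)^2\prod_{l\leq k}\Theta(W_{i_l})\enspace .
\]
Here $W_i$ is the charge of $y_i$, the sum is restricted to $\sum_l|W_{i_l}|\leq D$, and
\[
\Theta(W)=\sum_{b=1}^D\frac1{b!}\sum_{\substack{S_1\oplus\cdots\oplus S_b=W\\ S_l\neq\emptyset}}\ \prod_{l\leq b}2DM^2\theta^{|S_l|}\enspace .
\]
For nonempty $S$ we have $2DM^2\theta^{|S|}\leq(\theta'/D)^{|S|}/4$. By Lemma~\ref{lem:count}, $\Theta(W)\leq2(e^{1/4}-1)\theta'^{|W|}\leq\theta'^{|W|}$.
\end{proof}

Our substitutions come from cumulant generating functions. By the moment-cumulant formula, a joint cumulant of $b+1$ signs is bounded by the number of cyclically ordered partitions of $[b+1]$. For $b\leq D$, it is therefore at most
\begin{equation}\label{eq:cumulant}
(b+1)^b\leq(2D)^b\enspace .
\end{equation}

Put $\varsigma_S=(1-\delta)p^{|S|/2}/K$, so that $\E[Y_i^S|\mu]=\varsigma_SV_S$ for $S\neq\emptyset$. Replace each factor $Y_i^S$ of $h$ by $\varsigma_SV_S$, treating the $V_S$ as indeterminates. This defines a polynomial $\Phi$ with $\E[h|\mu]=\Phi(V)$. For a series $F(t)$, set
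\[
\langle\Phi,F\rangle:=\Phi(\partial)F\big|_{t=0}\enspace ,\qquad\qquad Z(t):=\E\big[e^{\langle t,V\rangle}\big]\enspace .
\]
The pairing only involves the monomials of $F$ that have charge $U$ and size at most $D$. For a bounded random variable $u$,
\begin{equation}\label{eq:pairing}
\E[u\,\partial^\beta\Phi(V)]=\big\langle\Phi,\ t^\beta\,\E[u\,e^{\langle t,V\rangle}]\big\rangle\enspace .
\end{equation}

\subsection{Noise from the outliers and the unstructured centers}

Let $\tau_1=1152D^8\tau$. Since $12\cdot32\cdot1152\leq3^{13}$, we have $32D^4\tau_1\leq\tau_2$.

\begin{lemma}\label{lem:noise}
For every series $\kappa(t)$, we have $\langle\Phi,\kappa Z\rangle^2\leq\|\kappa\|_{\tau_1}^2\,\E[h^2]$.
\end{lemma}

\begin{proof}
\emph{Step 1: large sets.} For a multiset $\beta=\{S_1,\ldots,S_b\}$ of sets of size at least $q$, define
\[
u_\beta=\sum_{i_1,\ldots,i_b}\ \prod_{l\leq b}\frac{\varsigma_{S_l}}\delta\one\{k^*(i_l)=0\}Y_{i_l}^{S_l}\enspace ,
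\]
where the sum runs over distinct rows $i_l\geq3$. Given the centers, the rows are independent and
\[
\E\big[\one\{k^*(i)=0\}Y_i^SY_i^{S'}\,\big|\,\mu\big]=\delta\one\{S=S'\}\enspace .
\]
It follows that $\E[u_\beta h|\mu]=\partial^\beta\Phi(V)$, and that the $u_\beta$ are conditionally orthogonal. By~\eqref{eq:costs},
\[
\E[u_\beta^2|\mu]\leq\beta!\prod_l\frac{n\varsigma_{S_l}^2}\delta\leq\beta!\,\tau^{\mathrm{size}(\beta)}\enspace .
\]

\emph{Step 2: small sets.} Let $\gamma=\{S_1,\ldots,S_b\}$, with $b\leq D$, be a multiset of nonempty sets of size less than $q$. If $b\geq1$, then $q\geq2$ and $K_0:=K-K_1\geq2/\tau\geq2D$. Let $v_\gamma$ be the average of $\prod_l\mu_{k_l}^{S_l}$ over all tuples of distinct unstructured centers. The $v_\gamma$ are orthogonal and, by~\eqref{eq:costs},
\[
\E[v_\gamma^2]=\frac{\gamma!}{K_0(K_0-1)\cdots(K_0-b+1)}\leq\gamma!\,\tau^{\mathrm{size}(\gamma)}\enspace .
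\]
Since the centers are independent,
\[
\E[v_\gamma e^{\langle t,V\rangle}]=Z\prod_lG_{S_l}\enspace ,\qquad\text{where}\quad G_S:=\partial_S\log\E\Big[\exp\Big(\sum_{S'}t_{S'}\mu_K^{S'}\Big)\Big]\enspace .
\]

\emph{Step 3: combination.} Set $z_S=G_S(t)$ for $|S|<q$, and $z_S=t_S$ otherwise. By~\eqref{eq:pairing}, $\E[u_\beta v_\gamma h]=\langle\Phi,z^{\beta+\gamma}Z\rangle$. The products $u_\beta v_\gamma$ are orthogonal. By the Cauchy--Schwarz inequality, every series $\tilde\kappa$ satisfies
\begin{equation}\label{eq:z}
\langle\Phi,(\tilde\kappa\circ z)Z\rangle^2\leq\|\tilde\kappa\|_\tau^2\,\E[h^2]\enspace .
\end{equation}
Monomials of $\tilde\kappa$ of size larger than $D$ do not contribute here, because $z_S$ is pure of charge $S$, as we check next.

\emph{Step 4: inversion.} The derivative $\partial_{S_1}\cdots\partial_{S_b}G_S(0)$ is the joint cumulant of $\mu_K^S,\mu_K^{S_1},\ldots,\mu_K^{S_b}$. It vanishes unless $\oplus_lS_l=S$, and it is bounded by~\eqref{eq:cumulant}. Thus $z_S=t_S+E_S(t)$, where $E_S$ is pure of charge $S$ and has no constant or linear term.

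The formal inverse solves $t_S=z_S-E_S(t)$. Iterating Fa\`a di Bruno's formula expresses its derivatives of order $b$ as signed sums over rooted trees with $b$ labeled leaves, in which every internal node has at least two children. Each internal node contributes one derivative of some $E_{S'}$, of order equal to its number of children, and $S'$ is determined by the leaves below it. In particular, the inverse is again pure.

Such a tree has at most $2b-2$ edges, so it contributes at most $(2D)^{2b}$. There are at most $(3b)^b$ trees, since each new leaf is inserted either above a node or as a child of an internal node. Hence $z^{-1}$ is a $12D^3$-substitution. Apply~\eqref{eq:z} to $\tilde\kappa=\kappa\circ z^{-1}$, and use Lemma~\ref{lem:subst}.
\end{proof}

\subsection{Erasing the checks}

Decompose $K^{-1}\log Z=\sum_WL_W$, with $L_W$ pure of charge $W$. The moment $\E[\mu_k^W]$ vanishes unless $W$ is a check, and checks are stable under $\oplus$. Hence $L_W=0$ for $W\notin C^\perp$. By~\eqref{eq:pairing},
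\begin{equation}\label{eq:target}
\E[V_Uh]=\langle\Phi,\partial_UZ\rangle=K\sum_{W\in C^\perp}\langle\Phi,(\partial_UL_W)Z\rangle\enspace .
\end{equation}
This sum has too many terms for Lemma~\ref{lem:noise} to be useful. We multiply each term by a series that leaves the pairing unchanged, and whose squared norm is at most $\omega_W$.

Let $N=(N_{W'})$ be independent Poisson variables indexed by the nonempty checks, with means $\lambda_{W'}=K^2\tau_2^{|W'|}$. Let $\phi_W(N)$ indicate that $W=\oplus\cA$ for some family $\cA$ in the support of $N$ whose sizes add up to at most $D$. Since $\lambda_{W'}\leq Q\sigma^{|W'|}$, a union bound over the cover gives $\E[\phi_W(N)]\leq\omega_W$. Define a series $\kappa_W$, in variables $y_{W'}$ of charge $W'$, by
\begin{equation}\label{eq:kappa}
\kappa_W(y)\exp\Big(K\sum_{W'}y_{W'}\Big)=\sum_\gamma\frac{(Ky)^\gamma}{\gamma!}\,\E[\phi_W(N+\gamma)]\enspace .
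\end{equation}
We write $\kappa_W(L)$ for the result of substituting $L_{W'}$ for $y_{W'}$.

\begin{lemma}\label{lem:erase}
For every check $W$,
\[
\langle\Phi,(\partial_UL_W)\,\kappa_W(L)Z\rangle=\langle\Phi,(\partial_UL_W)Z\rangle\qquad\text{and}\qquad\|\kappa_W\|_{\tau_2}^2\leq\omega_W\enspace .
\]
\end{lemma}

\begin{proof}
We have $Z=e^{KL_\emptyset}\sum_\gamma(KL)^\gamma/\gamma!$. By~\eqref{eq:kappa}, multiplying by $\kappa_W(L)$ multiplies the term $\gamma$ by $\E[\phi_W(N+\gamma)]$. The series $\partial_UL_W$ is pure of charge $U\oplus W$. So the term $\gamma$ contributes to the pairing only if $\gamma$ has charge $W$ and size at most $D$. In that case, the checks of odd multiplicity in $\gamma$ show that $\phi_W(N+\gamma)=1$. This proves the identity.

For $y\geq0$, \eqref{eq:kappa} says that $\kappa_W(y)$ is the mean of $\phi_W$ under Poisson intensities $\lambda+Ky$. Thus $\kappa_W(y)=\E[\phi_W(N)\Lambda(Ky)]$, where
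\[
\Lambda(u):=\prod_{W'}\Big(1+\frac{u_{W'}}{\lambda_{W'}}\Big)^{N_{W'}}e^{-u_{W'}}=\sum_\gamma\frac{u^\gamma}{\gamma!}C_\gamma(N)\enspace .
\]
Since $\E[\Lambda(u)\Lambda(u')]=\exp(\sum_{W'}u_{W'}u'_{W'}/\lambda_{W'})$, the Charlier polynomials $C_\gamma$ are orthogonal, with $\E[C_\gamma^2]=\gamma!\lambda^{-\gamma}$. By the choice of $\lambda$ and Bessel's inequality,
\[
\|\kappa_W\|_{\tau_2}^2\leq\sum_\gamma\frac{\lambda^\gamma}{\gamma!}\E[\phi_WC_\gamma]^2\leq\E[\phi_W^2]\leq\omega_W\enspace .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
The series $\partial_UL_W$ has no constant term unless $W=U$. In that case its constant term $\alpha$ satisfies $|\alpha|\leq1$. Introduce variables $y'_{U\oplus W}$ of charge $U\oplus W$, and set
\[
\kappa(y,y')=\alpha\,\kappa_U(y)+\sum_{W\in C^\perp}y'_{U\oplus W}\,\kappa_W(y)\enspace ,
\]
the first term being absent if $U\notin C^\perp$. These terms have no monomial in common, so Lemma~\ref{lem:erase} gives $\|\kappa\|_{\tau_2}^2\leq2\sum_W\tau_2^{|U\oplus W|}\omega_W$.

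Let $\bar\kappa(t)$ be obtained by substituting $y_{W'}=L_{W'}$ and $y'_{U\oplus W}=\partial_UL_W-\partial_UL_W(0)$. The series $K^{-1}\log Z$ is the average of the cumulant generating functions of the vectors $(\mu_k^S)_S$. By~\eqref{eq:cumulant}, this is a $2D$-substitution, and Lemma~\ref{lem:subst} gives $\|\bar\kappa\|_{\tau_1}\leq\|\kappa\|_{\tau_2}$. Finally, $\E[V_Uh]=K\langle\Phi,\bar\kappa Z\rangle$ by~\eqref{eq:target} and Lemma~\ref{lem:erase}. Lemma~\ref{lem:noise} concludes the proof.
\end{proof}

\appendix

\section{Proofs for the clustering procedure}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Condition on $a$ and on a code $g$ of order $w$. Let $X'$ be the signal after the adversarial changes.

\emph{Steps 1 and 2.} Apply Hoeffding's inequality to the rows given the centers and, in the perturbed model, to the centers. With high probability, uniformly over $1\leq|S|\leq w$,
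\[
\frac1n\sum_iX_i^S=(1-\delta)\frac{K_1}K\rho^{|S|}a^S\one\{S\in C^\perp\}+o(1)\enspace ,
\]
and $(1-\delta)K_1/K\geq9/16-o(1)$. Passing from $X$ to $X'$ changes this average by at most $\rho^w/20$.

Given $X'$, the difference $\hat T_S-\eta^{|S|}\frac1n\sum_i(X'_i)^S$ is an average of independent centered variables whose $L^u$ norms are $O(u^{w/2})$. By the Marcinkiewicz--Zygmund inequality, its $L^u$ norm is $O(u^{(w+1)/2}/\sqrt n)$. Take $u=(w+1)\log d$. By Markov's inequality and a union bound, the difference is $o(\eta^w)$ for all $S$ with high probability.

Step 1 therefore keeps exactly the nonempty checks of size at most $w$, with $\mathrm{sign}(\hat T_S)=a^S$. As these checks span $C^\perp$, the solutions in Step 2 are the $Q$ distinct vectors $b_s=a\odot c_s$.

\emph{Step 3.} Condition also on the labels and on the $s_k$. The entries of $X_i$ are then independent. The mean of $\langle b_s,X_i\rangle$ is $\rho\langle c_s,c_{s_{k^*(i)}}\rangle$ if $1\leq k^*(i)\leq K_1$, and zero otherwise. It thus equals $\rho d$ for the correct word, and is at most $\rho d/20$ in all other cases.

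We compare $\langle b_s,Y_i\rangle/\eta$ with this mean. By Hoeffding's inequality and $d\geq4\Delta^2$, the randomness of $X_i$ contributes more than $\rho d/10$ with probability at most $2e^{-\rho^2\Delta^2/50}$. The adversary contributes at most $\rho d/40$. The observation noise contributes more than $\rho d/5$ with probability at most $2e^{-\rho^2\Delta^2/50}$.

These probabilities are at most $2(nQ)^{-2}$. With high probability, for all $(i,s)$, the score $\langle b_s,Y_i\rangle$ is therefore at least $0.675\rho\eta d$ for the correct word and at most $0.375\rho\eta d$ otherwise.

It remains to count the errors in the perturbed model. The unstructured centers account for a proportion at most $\delta+o(1)$ of the observations. A structured center shares its $s_k$ with another one with probability at most $K/Q\leq1/K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rotation}]
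Given $O$, a polynomial of the rotated data is a polynomial of $Y$ of the same degree. This proves the lower bound.

For the procedure, we first recover the axes by independent component analysis~\cite{FJK96}. Draw $u\sim\mathcal N(0,I_d)$ and diagonalize
\[
\hat M=\frac1{\lfloor n/2\rfloor}\sum_{i\leq n/2}\langle u,OY_i\rangle^2\,(OY_i)(OY_i)^\top-(1+\eta^2)^2\big(\|u\|^2I_d+2uu^\top\big)\enspace .
\]
By equivariance, we may assume $O=I_d$ in the analysis. If the empirical fourth moments were those of $\eta\varepsilon+\mathcal N(0,I_d)$, with $\varepsilon$ uniform on $\{-1,1\}^d$, then $\hat M$ would equal $-2\eta^4\mathrm{diag}(u_j^2)$.

For $S\neq\emptyset$, we have $\E[(V_S/K)^2]\leq1/K+1/Q$. Each empirical fourth moment is thus within $O((n\wedge K)^{-1/2})$ of its ideal value in $L^2$. The error on $\hat M$ is then $O_P(d^3(n\wedge K)^{-1/2})=O_P(d^{-7})$ in operator norm.

With high probability, the $u_j^2$ are $d^{-3}$ apart, and $\eta^4\geq d^{-2}$. By the Davis--Kahan theorem, the eigenvectors of $\hat M$ are within $O_P(d^{-2})$ of the axes, up to order and signs. Our procedure is equivariant under such changes.

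Express the data in this eigenbasis. The second half of the sample follows the original model with each $X_{ij}$ changed by $O_P(d^{-3/2})$. So Steps~1 and~2 succeed on that half, by the previous proof. Apply Step~3 to all the observations. As $\max_i\|Y_i\|=O_P(\sqrt d)$, the error on the basis changes the scores by $O_P(d^{-1/2})=o(\eta d)$, which does not affect the assignments.
\end{proof}

\section{Proofs of the properties of the codes}\label{sec:proof:codes}

The checks of size at most $w$ span $C^\perp$ if and only if every $b\in\{-1,1\}^d$ with $b^S=1$ on all of them is a word.

For $J=[d_1]$ and $b\in\{-1,1\}^J$, let $\hat b(s)=\frac1{d_1}\sum_{j\in J}b_j(-1)^{\langle s,g_j\rangle}$. We write $\hat 1$ when $b$ is the all-ones vector. If $j_1,\ldots,j_l$ are independent and uniform on $J$, then
\[
P_l^b(v):=Q\,\E\big[b_{j_1}\cdots b_{j_l}\one\{g_{j_1}+\cdots+g_{j_l}=v\}\,\big|\,g\big]=\sum_s\hat b(s)^l(-1)^{\langle s,v\rangle}\enspace .
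\]
Since $|P_l^b|\leq P_l^1$, evaluating at $v=0$ gives
\begin{equation}\label{eq:dom}
\sum_s\hat b(s)^l\leq\sum_s\hat1(s)^l\enspace .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:codes}(i)}

\emph{The cover.} The pairs $(\oplus\cB,\cB)$, where $\cB$ is a linearly independent family of at most $D$ checks, form a cover. A given independent family of $k$ sets consists of checks with probability $Q^{-k}$. By Lemma~\ref{lem:count},
\[
\E[\Xi_D(g)]\leq\sum_{k=0}^D\frac1{k!}\sum_{W\oplus W_1\oplus\cdots\oplus W_k=\emptyset}\sigma^{|W|+\sum_l|W_l|}\leq2e\leq6\enspace .
\]

\emph{The order.} The bound on $|\langle c_s,c_{s'}\rangle|$ follows from Hoeffding's inequality and a union bound. For the spanning property, put $l=w-1$, $d_1=\lfloor d/(40l)\rfloor$ and $\varepsilon_k=\sum_{s\neq0}\hat1(s)^{2k}$. By Parseval's identity, $\varepsilon_k=\|P_k^1-1\|^2$, the norm being that of $L^2$ of the uniform law on $\F^r$.

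For $s\neq0$, $\hat1(s)$ is an average of $d_1$ independent signs, so $\E[\varepsilon_k]\leq Q(2k/d_1)^k$. With high probability, $\varepsilon_{l-1}=o(1)$ and $\varepsilon_l=o(1/d)$. We fix such vectors $(g_j)_{j\in J}$.

Say that $v$ \emph{refutes} $b\in\{-1,1\}^J$ if there are $S,S'\subset J$ of size at most $l$ with $g_S=g_{S'}=v$ and $b^S\neq b^{S'}$. We claim that any $b$ that is not the restriction of a word is refuted by a proportion $\pi\geq1/(20l)$ of the vectors $v$.

Suppose first that $\max_s|\hat b(s)|\leq1-1/(10l)$. By~\eqref{eq:dom}, $\|P_l^b\|^2\leq(1-1/(10l))(1+\varepsilon_{l-1})$. On the other hand, $\|P_l^1\|^2\geq1$, and $|P_l^b(v)|=P_l^1(v)$ whenever $v$ does not refute $b$. Hence $(\sqrt\pi+\sqrt{\varepsilon_l})^2\geq1/(10l)-\varepsilon_{l-1}$, which gives the claim.

Otherwise, $b$ agrees with $c_s$ or with $-c_s$, for some $s$, on a set $J'$ containing a proportion at least $1-1/(20l)$ of $J$. For $k\in\{l-1,l\}$, let $A_k$ be the set of sums of $k$ vectors $g_j$ with $j\in J'$. It has mass at least $0.95$ under the density $P_k^1$, so $|A_k|/Q\geq0.95-\sqrt{\varepsilon_k}\geq0.9$. In the case of $-c_s$, every $v\in A_{l-1}\cap A_l$ refutes $b$. In the case of $c_s$, pick $j_0$ where $b$ and $c_s$ differ; then every $v\in A_l\cap(A_{l-1}+g_{j_0})$ refutes $b$. Either way, $\pi\geq0.8$.

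If $g_j$ refutes $b$ for some $j\notin J$, then no extension of $b$ satisfies both checks $S\cup\{j\}$ and $S'\cup\{j\}$. The probability that some $b$ as above escapes all these $g_j$ is at most $2^{d_1}e^{-(d-d_1)/(20l)}=o(1)$. So every solution of the short checks agrees with a word on $J$.

Finally, the proportion of $v$ with $P_l^1(v)=0$ is at most $\varepsilon_l=o(1/d)$. With high probability, each $j\notin J$ thus belongs to a check of size at most $w$ whose other elements lie in $J$. The solution then agrees with the word everywhere.\qed

\subsection{Proof of Lemma~\ref{lem:codes}(ii)}

Consider the random code of Section~\ref{sec:codes}. By Hoeffding's inequality, the event $\mathcal E_0=\{\max_{s\neq0}|\hat1(s)|\leq d^{-1/3}\}$ has high probability. On $\mathcal E_0$, the choice of $\ell$ gives $\sum_{s\neq0}\hat1(s)^{\ell-1}\leq d^{-2}$, so that $P_\ell^1(0)\geq1-d^{-2}$. The tuple of a chain then has density at most
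\begin{equation}\label{eq:density}
2Q\,\one\{g_{j_1}+\cdots+g_{j_\ell}=0\}
\end{equation}
with respect to the uniform law on $J^\ell$. We write $\mathbb P_0$ and $\E_0$ for the law under which the tuples are uniform, and independent of each other and of $(g_j)_{j\in J}$.

\emph{Step 1: the links span $C^\perp$.} Condition on $(g_j)_{j\in J}$ in $\mathcal E_0$. Let $b\in\{-1,1\}^J$ be at Hamming distance $k\geq1$ from the restricted words, so that $\max_s\hat b(s)=1-2k/d_1$. As $\ell$ is odd, \eqref{eq:dom} gives
\[
\E[b^{H_e}]=\frac{\sum_s\hat b(s)^\ell}{P_\ell^1(0)}\leq\Big(1-\frac{2k}{d_1}\Big)_+\frac{1+d^{-2}}{1-d^{-2}}\leq1-\frac k{d_1}\enspace .
\]
The probability that some such $b$ satisfies every $H_e$ is at most $Q\sum_{k\geq1}d_1^ke^{-kn_{\rm ch}/(2d_1)}=o(1)$. A solution of all the links therefore agrees with a word on $J$, and the links determine its other entries.

\emph{Step 2: the words are almost orthogonal.} Under the same conditioning, for $s\neq0$ and $2\leq i\leq\ell-2$,
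\[
\E\big[(-1)^{\langle s,g_{y_i}\rangle}\big]=\frac1{P_\ell^1(0)}\sum_{s'}\hat1(s+s')^i\,\hat1(s')^{\ell-i}=O(d^{-2/3})\enspace .
\]
Hoeffding's inequality over the chains and a union bound over $s$ show that $\max_{s\neq s'}|\langle c_s,c_{s'}\rangle|=o(d)$ with high probability. So the code has order $3$ with high probability.

\emph{Step 3: local independence.} For independent uniform $j_1,\ldots,j_k\in J$,
\begin{equation}\label{eq:pairs}
\E\big[d_1^{-|j_1\oplus\cdots\oplus j_k|/2}\big]\leq(k/\sqrt{d_1})^k\enspace .
\end{equation}
Indeed, there are at most $k^k$ patterns of equalities between the indices. A pattern with $k'$ classes, of which $k''$ are singletons, contributes at most $d_1^{k'-k-k''/2}\leq d_1^{-k/2}$.

Let $\mathcal E_1$ be the event that any $D$ of the checks $H_e$ are linearly independent. Put $\vartheta=\ell D/\sqrt{d_1}=O(d^{-0.35})$. By~\eqref{eq:density} and~\eqref{eq:pairs},
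\[
\mathbb P(\mathcal E_0\setminus\mathcal E_1)\leq\sum_{k=1}^D(2dQ\vartheta^\ell)^k=o(1)\enspace .
\]

\emph{Step 4: construction of a cover.} Assume $\mathcal E_1$. Let $\psi$ be the linear map that fixes each $j\in J$ and sends each $y_i$ to $j_1\oplus\cdots\oplus j_i$. It maps checks to checks contained in $J$.

Let $\cA$ be as in the definition of a cover. At most $D$ chains own a coordinate that appears in $\cA$. Let $F$ be the span of their links. Choose a minimal $\cB\subset\cA$ such that $U:=(\oplus\cA)\oplus(\oplus\cB)$ lies in $F$, and put $(\oplus\cA,\cB)$ in the cover.

By minimality, $\cB$ is independent modulo $F$. Moreover, $F$ contains $W'\oplus\psi(W')$ for $W'\in\cB$, and it contains $H_e$ for each of the above chains. It follows from $\mathcal E_1$ that these $H_e$ and the $\psi(W')$, $W'\in\cB$, are jointly independent.

\emph{Step 5: weight of the cover.} Call \emph{pattern} a triple $(W,\cB,I)$, where $W\subset[d]$, $\cB$ is a family of at most $D$ subsets of $[d]$, and $I$ is a set of positions of links within at most $D$ chains. Let $U(I)$ be the sum of those links and $\Gamma_1$ the set of their chains. Let $\Gamma$ consist of $\Gamma_1$ and of the chains that own a coordinate appearing in $\cB$. Thus $|\Gamma|\leq|\Gamma_1|+\sum_{W'\in\cB}|W'|$.

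By Step~4, each pair of the cover comes from a pattern such that:
\begin{itemize}
\item[(a)] $W\oplus(\oplus\cB)=U(I)$;
\item[(b)] the sets $H_e$, $e\in\Gamma$, and $\psi(W')$, $W'\in\cB$, are linearly independent;
\item[(c)] all these sets are checks.
\end{itemize}
Conditions (a) and (b) depend only on the tuples of the chains in $\Gamma$. Given tuples satisfying (b), condition (c) has $\mathbb P_0$-probability $Q^{-|\Gamma|-|\cB|}$. By~\eqref{eq:density}, the three conditions and $\mathcal E_0$ hold with probability at most $2^{|\Gamma|}Q^{-|\cB|}\mathbb P_0(\mathrm a)$.

Sum over $W$ and $\cB$ using Lemma~\ref{lem:count}, noting that $2\sigma(D+1)\leq d^{-1/2}$. We obtain
\[
\E\big[\Xi_D(g)\one_{\mathcal E_0\cap\mathcal E_1}\big]\leq2e\sum_I2^{|\Gamma_1|}\,\E_0\big[d_1^{-|U(I)|/2}\big]\enspace .
\]
The sum of a maximal run of $k$ consecutive links contains $k+2\geq3$ symbols $j_i$ or $y_i$, and different runs share no symbol. Each $y_i$ contributes $d_1^{-1/2}\leq\vartheta$ to the expectation. By~\eqref{eq:pairs}, the at most $\ell D$ symbols $j_i$ contribute at most $\vartheta$ each. The right-hand side is thus at most
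\[
2e\,(1+2^{\ell+1}\vartheta^3)^{n_{\rm ch}}=2e+o(1)\enspace .
\]
Since $2e<6$, Markov's inequality shows that $\Xi_D(g)\leq6$ with probability bounded away from zero. Together with Steps~1 and~2, this proves the lemma.\qed

\end{document}
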